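# Stationary points vs global minimizers: a short proof of hyperparameter convergence for ARD and HGLasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hyperparameter Group Lasso assigns a prior variance to each group of regression coefficients and estimates these variances by penalized marginal likelihood. Aravkin, Burke, Chiuso and Pillonetto determined the limit of the estimates for correlated regressors, with null groups allowed and without assuming that the prior is correct. We obtain their theorem from two operations on the first order optimality conditions: adding the inequalities, and rescaling the complementarity equations. Null and non-null groups are treated together, as are the penalized and unpenalized cases. The argument applies to every stationary point of the non-convex objective and also gives rates of convergence.

## 1. Introduction

The setting of this paper is a linear regression whose coefficient vector $\theta\in\mathbb R^m$ consists of $p$ blocks $\theta^{(1)},\dots,\theta^{(p)}$, some of which may vanish. Automatic Relevance Determination (ARD), which builds on the evidence framework (MacKay, 1992; Tipping, 2001), gives block $i$ a Gaussian prior of variance $\lambda_i$ and selects $\lambda$ by maximizing the marginal likelihood. Adding an exponential hyperprior of rate $\gamma$ yields the Hyperparameter Group Lasso (HGLasso).

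The main theorem of Aravkin et al. (2013, Section 6.2) identifies the limit of the estimated $\lambda$ as the number of data grows; see Aravkin et al. (2014) for the journal version. The difficulty comes from the null blocks. Their variances approach the boundary of the feasible set, where the limiting objective is singular, and correlation among the regressors couples them to the other blocks. The original proof isolates one block at a time and controls the interference of the rest through five lemmas.

Later work has approached the question in two ways. Mu et al. (2018) express the marginal likelihood and its gradient through the least squares estimate, for general prior covariances. They pass to the limit at nonsingular covariances, which leaves out null blocks. Petrone et al. (2014) study marginal likelihood maximizers in general parametric models, and Rizzelli et al. (2026, Theorem 2.1 and Example 2.1) extend that theory to degenerate limits, including ARD with null scalar coefficients. That route requires a general theorem under conditions on likelihood ratios and priors, followed by a verification of the conditions for regression.

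The Karush–Kuhn–Tucker (KKT) conditions have also been studied in their own right, by Li et al. (2025) for various hyperpriors and by Xiao and Slock (2026) for large underdetermined systems.

The algebra used below has clear precedents. The least squares form of the gradient is in Mu et al. (2018, Corollary 1). For $\gamma=0$, identity (6) is the classical fixed point equation of the EM algorithm for ARD (Tipping, 2001; Wipf and Rao, 2004), and an equivalent moment matching property is noted in Aravkin et al. (2013, Section 3.2). Bounding residual correlations by the KKT inequalities is a standard device for the Lasso, and it appears for scalar ARD in Xiao and Slock (2026, eq. (52)). Our contribution is to show that these facts together suffice. They give:

(i) a deterministic description of all stationary points, valid for any design of full column rank;

(ii) a short, self-contained proof of the convergence theorem;

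(iii) with no further work, convergence of every stationary point, at rate $n^{-1/2}$ in general and $n^{-1}$ on null blocks.

Section 2 defines the estimator. Section 3 states the results and compares the argument with the original one. Conclusions are drawn in Section 4, and all proofs are in the Appendix.

## 2. HGLasso and its KKT conditions

### 2.1 The estimator

The data follow the model
$$
y=G\bar\theta+v=\sum_{i=1}^p G^{(i)}\bar\theta^{(i)}+v ,
$$
where $G\in\mathbb R^{n\times m}$, the true vector $\bar\theta$ is deterministic, and its $i$-th block has dimension $k_i$. The noise variance $\sigma^2>0$ and the parameter $\gamma\ge0$ are fixed and known. A superscript $(i)$ denotes the $i$-th block of a vector in $\mathbb R^m$, or the $i$-th diagonal block of an $m\times m$ matrix. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

For $\lambda\in\mathbb R_+^p$, put
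$$
\Lambda=\operatorname{blockdiag}(\lambda_iI_{k_i}),\qquad \Sigma_y=G\Lambda G^\top+\sigma^2I .
$$
HGLasso selects $\lambda$ by minimizing
$$
J(\lambda)=\tfrac12\log\det\Sigma_y+\tfrac12\,y^\top\Sigma_y^{-1}y+\gamma\sum_{i=1}^p\lambda_i , \tag{1}
$$
and ARD is the case $\gamma=0$. We also define
$$
\hat\theta(\lambda)=\Lambda G^\top\Sigma_y^{-1}y,\qquad P(\lambda)=\Lambda-\Lambda G^\top\Sigma_y^{-1}G\Lambda . \tag{2}
$$
These are the posterior mean and covariance of $\theta$ in the Gaussian model, but only the formulas will be used.

### 2.2 Stationary points

Since $\Sigma_y\succeq\sigma^2I$ on $\mathbb R^p_+$, the function $J$ is smooth in a neighborhood of this set. Using $\partial_i\Sigma_y=G^{(i)}G^{(i)\top}$ and the usual derivatives of $\log\det$ and of the inverse, we get
$$
2\,\partial_iJ(\lambda)=\operatorname{tr}\big(G^{(i)\top}\Sigma_y^{-1}G^{(i)}\big)-\big\|G^{(i)\top}\Sigma_y^{-1}y\big\|^2+2\gamma . \tag{3}
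$$
We call $\lambda\in\mathbb R_+^p$ *stationary* if it satisfies the KKT conditions
$$
\partial_iJ(\lambda)\ge0,\qquad \lambda_i\,\partial_iJ(\lambda)=0,\qquad i=1,\dots,p. \tag{4}
$$
Every local minimizer of $J$ on $\mathbb R_+^p$ is stationary.

## 3. Convergence properties of the hyperparameter estimates

### 3.1 Properties for a fixed data set

When $G$ has full column rank, write
$$
\hat\theta_{LS}=(G^\top G)^{-1}G^\top y,\qquad V=\sigma^2(G^\top G)^{-1}
$$
for the least squares estimate and its covariance. With orthogonal regressors, the conditions (4) decouple and can be solved explicitly (Aravkin et al., 2013, Section 6.1). For general regressors, the following proposition takes the place of the explicit solution.

**Proposition 1.** *Let $G$ have full column rank and let $\lambda$ be stationary. Then*
$$
\|\hat\theta(\lambda)-\hat\theta_{LS}\|\le\|V\|\sqrt{\operatorname{tr}V^{-1}+2p\gamma}, \tag{5}
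$$
*and, for $i=1,\dots,p$,*
$$
k_i\lambda_i+2\gamma\lambda_i^2=\|\hat\theta^{(i)}(\lambda)\|^2+\operatorname{tr}P^{(i)}(\lambda),\qquad\text{where}\quad 0\preceq P(\lambda)\preceq V. \tag{6}
$$

Neither upper bound depends on $\lambda$. If $V$ is of order $1/n$, then (5) places $\hat\theta(\lambda)$ within order $n^{-1/2}$ of least squares. The right-hand side of (6) is then close to $\|\bar\theta^{(i)}\|^2$, which determines the limit of $\lambda_i$.

### 3.2 Large sample properties with correlated regressors

Now let $n\to\infty$ with $\bar\theta$ and the block sizes fixed. The matrix $G$ may be random, and its dependence on $n$ is suppressed. With $\to_p$ denoting convergence in probability, we assume
$$
G^\top G/n\to_p\Psi\succ0,\qquad \mathbb E[v\mid G]=0,\qquad \mathbb E[vv^\top\mid G]=\sigma^2I. \tag{7}
$$
These conditions hold in the setting of Aravkin et al. (2013). They require neither Gaussian noise nor independent rows of $G$.

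Let $\bar\lambda_i$ be the unique nonnegative solution of
$$
k_i\bar\lambda_i+2\gamma\bar\lambda_i^2=\|\bar\theta^{(i)}\|^2 . \tag{8}
$$
Explicitly,
$$
\bar\lambda_i=
\begin{cases}
\dfrac{-k_i+\sqrt{k_i^2+8\gamma\|\bar\theta^{(i)}\|^2}}{4\gamma} & \text{if }\gamma>0\text{ and }\bar\theta^{(i)}\ne0,\\[2mm]
\|\bar\theta^{(i)}\|^2/k_i & \text{if }\gamma=0\text{ and }\bar\theta^{(i)}\ne0,\\[1mm]
0 & \text{if }\gamma\ge0\text{ and }\bar\theta^{(i)}=0.
\end{cases}
$$
These are the three limits in the theorem of Aravkin et al., which is part (b) below. Note that (8) gives $\bar\lambda_i\le\|\bar\theta^{(i)}\|^2/k_i$.

**Theorem 2.** *Assume (7).*

*(a) Uniformly over all stationary points $\lambda$,*
$$
\lambda_i-\bar\lambda_i=O_P(n^{-1/2})\ \text{ for every } i,\qquad \lambda_i=O_P(n^{-1})\ \text{ if }\bar\theta^{(i)}=0 .
$$

*(b) Let $\mathcal C$ be the ball $\{\lambda:\max_i|\lambda_i|\le R\}$ with $R>\max_i\|\bar\theta^{(i)}\|^2/k_i$ or, more generally, any set containing a neighborhood of $\bar\lambda$ in $\mathbb R_+^p$. With probability tending to one, $J$ attains its minimum over $\mathcal C\cap\mathbb R_+^p$ and every minimizer is stationary. Consequently, any choice of*
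$$
\hat\lambda^n\in\arg\min_{\lambda\in\mathcal C\cap\mathbb R_+^p}J(\lambda)
$$
*satisfies $\hat\lambda_i^n\to_p\bar\lambda_i$ for $i=1,\dots,p$, at the rates in (a).*

**Remark 3.** The original statement asks for a ball of radius $R>\max_i\|\bar\theta^{(i)}\|^2/k_i$ without naming a norm or a center. The reading that matches this threshold is the maximum norm ball about the origin. A Euclidean ball of such a radius can miss $\bar\lambda$, in which case convergence to $\bar\lambda$ is impossible. For example, take $k_1=k_2=1$, $\bar\theta=(1,1)$, $\gamma=0$ and $R=1.2$.

Theorem 2 covers every ball, of any norm and center, with $\bar\lambda$ in its interior. For Euclidean balls about the origin, this leaves only the single radius $R=\|\bar\lambda\|$. We settle it for completeness; Theorem 2 does not depend on this.

**Proposition 4.** *Assume (7), and let $\mathcal C=\{\lambda:\|\lambda\|\le R\}$ with $R=\|\bar\lambda\|>0$. Then $\hat\lambda^n\to_p\bar\lambda$.*

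### 3.3 Relationship with the original proof

The proof in Aravkin et al. (2013) has five steps:

1. It bounds the angles between the column spaces of different blocks.
2. It diagonalizes the model for one block by a singular value decomposition that depends on the other hyperparameters.
3. It estimates the bias and variance of the transformed noise.
4. It shows, by comparing objective values, that $n\hat\lambda_j^n\to_p\infty$ on non-null blocks.
5. It applies the implicit function theorem along subsequences, with a separate argument for null blocks.

Steps 1–4 serve to show that the other blocks do not disturb block $i$. Here that role is played by (5), which comes from adding $p$ inequalities. Step 5 is replaced by the monotonicity of $s\mapsto k_is+2\gamma s^2$ on $[0,\infty)$. Since no $\lambda_i$ is ever inverted, null blocks need no separate treatment.

## 4. Conclusions

The limit of the HGLasso and ARD hyperparameters can be read directly from the KKT conditions:

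- the inequalities keep the posterior mean close to least squares;
- the complementarity equations convert the energy of each block of the posterior mean into the value of its hyperparameter.

Global optimality is used only to remove the constraint $\mathcal C$. This matters in practice, because the usual algorithms for (1) are only guaranteed to find stationary points. For fixed $\gamma$, all such points have the same limit as the global minimizer.

## 5. Appendix

### 5.1 Proof of Proposition 1

For any $\lambda\in\mathbb R_+^p$, set
$$
M=(\Lambda+V)^{-1},\qquad u=M\hat\theta_{LS},
$$
so that $0\prec M\preceq V^{-1}$. From $G^\top\Sigma_y=G^\top G\,(\Lambda+V)\,G^\top$ we get $G^\top\Sigma_y^{-1}=M(G^\top G)^{-1}G^\top$. Hence $G^\top\Sigma_y^{-1}G=M$ and $G^\top\Sigma_y^{-1}y=u$. Using $\Lambda=M^{-1}-V$, formulas (2) and (3) become
$$
\hat\theta=\Lambda u=\hat\theta_{LS}-Vu,\qquad P=\Lambda-\Lambda M\Lambda=V-VMV, \tag{9}
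$$
$$
2\,\partial_iJ=\operatorname{tr}M^{(i)}-\|u^{(i)}\|^2+2\gamma . \tag{10}
$$
Since $0\preceq VMV\preceq V$, we have $0\preceq P\preceq V$.

*Adding.* At a stationary point, each expression in (10) is nonnegative. Summing over $i$ gives
$$
\|u\|^2\le\operatorname{tr}M+2p\gamma\le\operatorname{tr}V^{-1}+2p\gamma .
$$
As $\hat\theta-\hat\theta_{LS}=-Vu$, this proves (5).

*Rescaling.* By (9), $\lambda_iu^{(i)}=\hat\theta^{(i)}$ and $\lambda_i^2M^{(i)}=\lambda_iI_{k_i}-P^{(i)}$. Multiplying (10) by $\lambda_i^2$ therefore gives, for any $\lambda\in\mathbb R^p_+$,
$$
2\lambda_i^2\,\partial_iJ=k_i\lambda_i+2\gamma\lambda_i^2-\|\hat\theta^{(i)}\|^2-\operatorname{tr}P^{(i)} . \tag{11}
$$
At a stationary point the left-hand side vanishes, which proves (6). ∎

### 5.2 Proof of Theorem 2

By (7), $G$ has full column rank with probability tending to one, and we work on this event.

(a) Since $nV\to_p\sigma^2\Psi^{-1}$, we have $\|V\|\le\operatorname{tr}V=O_P(n^{-1})$ and $\operatorname{tr}V^{-1}=O_P(n)$. Also $\mathbb E\big[\|\hat\theta_{LS}-\bar\theta\|^2\mid G\big]=\operatorname{tr}V$, so Markov's inequality, applied conditionally on $G$, gives $\|\hat\theta_{LS}-\bar\theta\|=O_P(n^{-1/2})$. Thus
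$$
\varepsilon_n:=\|\hat\theta_{LS}-\bar\theta\|+\|V\|\sqrt{\operatorname{tr}V^{-1}+2p\gamma}=O_P(n^{-1/2}).
$$
Let $\lambda$ be any stationary point. By (5), $\|\hat\theta(\lambda)-\bar\theta\|\le\varepsilon_n$. Subtracting (8) from (6) gives
$$
(\lambda_i-\bar\lambda_i)\big(k_i+2\gamma(\lambda_i+\bar\lambda_i)\big)=\|\hat\theta^{(i)}\|^2-\|\bar\theta^{(i)}\|^2+\operatorname{tr}P^{(i)} . \tag{12}
$$
The second factor on the left is at least $k_i$, so
$$
k_i\,|\lambda_i-\bar\lambda_i|\le2\|\bar\theta^{(i)}\|\,\varepsilon_n+\varepsilon_n^2+\operatorname{tr}V .
$$
The right-hand side does not depend on $\lambda$. It is $O_P(n^{-1/2})$, and it is $O_P(n^{-1})$ when $\bar\theta^{(i)}=0$.

(b) Let $g_i\ne0$ be a column of $G^{(i)}$. Since $\Sigma_y\succeq\sigma^2I+\lambda_ig_ig_i^\top$ and the last two terms of (1) are nonnegative,
$$
2J(\lambda)\ge n\log\sigma^2+\log\big(1+\lambda_i\|g_i\|^2/\sigma^2\big),\qquad i=1,\dots,p.
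$$
So $J(\lambda)\to\infty$ as $\|\lambda\|\to\infty$, and $J$ has a global minimizer on $\mathbb R_+^p$. This minimizer is stationary, so by (a) it lies in $\mathcal C$ with probability tending to one. When it does, the minimum over $\mathcal C\cap\mathbb R_+^p$ is attained and equals the minimum over $\mathbb R_+^p$. Every $\hat\lambda^n$ is then a global minimizer on $\mathbb R_+^p$, hence stationary, and (a) applies to it. ∎

### 5.3 Proof of Proposition 4

Write $\lambda=\hat\lambda^n$, and again let $G$ have full column rank. On the event $\|\lambda\|<R$, the point $\lambda$ is stationary and Theorem 2(a) applies. It remains to consider the event $\|\lambda\|=R$.

The constraints are convex and strictly feasible, so there is a Lagrange multiplier $\nu\ge0$ with
$$
2\partial_iJ+\nu\lambda_i\ge0,\qquad \lambda_i\,(2\partial_iJ+\nu\lambda_i)=0,\qquad i=1,\dots,p .
$$
Summing the equalities and using (10),
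$$
\nu R^2\le u^\top\Lambda u\le u^\top(\Lambda+V)u=u^\top\hat\theta_{LS}.
$$
Summing the inequalities and using $\sum_i\lambda_i\le\sqrt p\,R$, we then obtain
$$
\|u\|^2\le\operatorname{tr}V^{-1}+2p\gamma+\frac{\sqrt p}{R}\,\|\hat\theta_{LS}\|\,\|u\| .
$$
Hence $\|u\|=O_P(n^{1/2})$, and $\hat\theta=\hat\theta_{LS}-Vu=\bar\theta+o_P(1)$.

Since $\lambda_i^2\partial_iJ\le0$, identity (11) shows that (12) holds with "$\le$" in place of "$=$". Therefore $\lambda_i\le\bar\lambda_i+o_P(1)$ for every $i$. The matching lower bound follows from $\|\lambda\|=\|\bar\lambda\|$:
$$
\lambda_i^2=\|\bar\lambda\|^2-\sum_{j\ne i}\lambda_j^2\ \ge\ \bar\lambda_i^2-o_P(1).
$$
As $\lambda_i\ge0$, the two bounds give $\lambda_i=\bar\lambda_i+o_P(1)$. ∎
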